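# Finite-Time Analysis and Optimal Complexity of Linear Two-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case complexity of linear two-time-scale stochastic approximation under Markovian noise, up to universal constants. Let $\gamma$ and $\rho$ be the stability margins of the fast and slow dynamics, $\tau$ the mixing time, $\sigma$ the noise level and $R$ the initial error. With the best monotone step sizes, reaching mean square error $\varepsilon$ takes
$$\Theta\Big(\frac{\tau}{\gamma^5\rho^3}\log\frac{R^2}{\varepsilon}+\frac{\tau\sigma}{\gamma^4\rho^3\sqrt\varepsilon}+\frac{\tau\sigma^2}{\gamma^2\rho^2\varepsilon}\Big)$$
iterations. The upper bound comes from a dimension-free error bound that holds at every iteration. For independent samples the first coefficient is $1/(\gamma^4\rho^2)$ and the second term is absent, so Markovian noise costs more than a factor of the mixing time. Pausing and restarting the iteration removes this extra cost. The resulting complexity is optimal among all step sizes in $[0,1]$, up to a factor $\log(1/(\gamma\rho))$.

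## 1 Introduction

Two-time-scale stochastic approximation (SA) solves two coupled equations from samples, moving one variable with a much smaller step size than the other. Its linear version underlies the gradient temporal difference methods of reinforcement learning, where the samples come from a Markov chain.

Doan [1] proved that a weighted mean square error of this method is $O(k^{-2/3})$ after $k$ iterations. The constant in that bound is exponential in the inverse stability margin. Later work improved the rate to $1/k$, which is optimal for a fixed problem as $k\to\infty$. That rate does not tell us how many samples are needed, because the time taken to reach the $1/k$ regime depends strongly on the conditioning and on the mixing time. This paper finds the number of samples, with matching upper and lower bounds in all of these parameters.

### 1.1 Related works

Konda and Tsitsiklis [2] found the asymptotic covariance under independent noise. Gupta, Srikant and Ying [3] treated constant steps with Markovian noise. Dalal, Szörényi and Thoppe [4] obtained high-probability rates for a projected method.

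Three papers are closest to ours.

- Kaledin et al. [5] proved the $O(1/k)$ rate under Markovian noise, with a lower bound of the same order in $k$. Their bounds depend on the dimension, and they require $\alpha_k^2=O(\beta_k)$ for the fast and slow steps $\alpha_k,\beta_k$.
- Haque, Khodadadian and Maguluri [6] identified the exact coefficient of $1/k$ for finite chains. Their remainder has a problem-dependent constant that grows with the dimension.
- Kwon et al. [7] proved a dimension-free bound of order $\beta+\alpha^2$ for constant steps. When their stability margins are of order $\gamma$ and $\rho$, their Assumption 4 requires $\alpha\tau=O(\gamma^4\rho^2)$ and $\beta/\alpha=O(\gamma^4\rho)$. Their guarantee then needs at least order $\tau\gamma^{-8}\rho^{-4}$ iterations to halve the error. They note that this dependence is not optimized.

Other recent work concerns Gaussian approximation [8], nonlinear iterations [9, 10, 11] and the TDC algorithm [12, 13].

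For one time scale, Bresler et al. [14] showed that Markovian data bias constant-step SGD, that a factor $\tau$ is unavoidable, and that dropping data is nearly minimax optimal. Mou et al. [15] proved instance-dependent lower bounds. Li et al. [16] found the step size ratio needed by constant-step gradient descent ascent. To our knowledge, the dependence on conditioning of the general linear two-time-scale method, optimized over time-varying step sizes, was not known.

### 1.2 Main Contribution

Theorem 1 strengthens the main theorem of [1]. It bounds the same error measure by $O(1/k)$, with polynomial constants and no dependence on the dimension. It also reduces the time scale $\tau\gamma^{-8}\rho^{-4}$ of [7] to $\tau\gamma^{-5}\rho^{-3}$.

Theorem 2 shows that no monotone step sizes improve any term of the resulting complexity. Theorem 3 treats step sizes that need not be monotone. With $\Lambda=\log(R^2/\varepsilon)$, the results are as follows.

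| Samples | Step sizes | Complexity | Tight up to |
|---|---|---|---|
| Markov | monotone | $\frac{\tau\Lambda}{\gamma^5\rho^3}+\frac{\tau\sigma}{\gamma^4\rho^3\sqrt\varepsilon}+\frac{\tau\sigma^2}{\gamma^2\rho^2\varepsilon}$ | constants |
| i.i.d. | monotone or arbitrary | $\frac{\Lambda}{\gamma^4\rho^2}+\frac{\sigma^2}{\gamma^2\rho^2\varepsilon}$ | constants |
| Markov | arbitrary | $\frac{\tau\Lambda}{\gamma^4\rho^2}+\frac{\tau\sigma^2}{\gamma^2\rho^2\varepsilon}$ | $\log\frac1{\gamma\rho}$ |

These are worst-case statements. They do not replace the exact asymptotic constant that [6] gives for a fixed problem.

Section 2 describes the method, and Section 3 gives the finite-time bounds. Section 4 studies restarting. The technical lemmas are proved in Section 5. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

## 2 Linear two-time-scale stochastic approximation

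We seek the solution $Z^*=(X^*,Y^*)$ of $AZ=b$, where
$$A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad b=\begin{bmatrix}b_1\\b_2\end{bmatrix}.$$
Only samples $A(\xi_k)$ and $b(\xi_k)$ are available. From a deterministic point $Z_0=(X_0,Y_0)$, the method iterates
$$\begin{aligned}X_{k+1}&=X_k-\alpha_k\big(A_{11}(\xi_k)X_k+A_{12}(\xi_k)Y_k-b_1(\xi_k)\big),\\Y_{k+1}&=Y_k-\beta_k\big(A_{21}(\xi_k)X_k+A_{22}(\xi_k)Y_k-b_2(\xi_k)\big).\end{aligned}\tag{1}$$

A *schedule* is a pair of deterministic sequences $\alpha_k,\beta_k\in[0,1]$. It is *monotone* if $\beta_k=\kappa_k\alpha_k$, where $\alpha_k$ and $\kappa_k$ are nonnegative and nonincreasing. This is the monotonicity used in [1]. It holds for constant steps and for the usual polynomial ones.

### 2.1 Motivating applications

In gradient temporal difference learning [17], $Y$ parametrizes a value function and $A_{11}$ is the second moment matrix of the features. The slow dynamics is governed by $A_{12}^TA_{11}^{-1}A_{12}$. Nearly collinear features make $\gamma$ small, a discount factor near one can make $\rho$ small, and slow exploration makes $\tau$ large. The powers of these quantities therefore matter in practice.

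Our upper bounds apply to these algorithms. Our lower bounds concern the whole class defined next, and a subclass with extra symmetry may be easier.

### 2.2 Main assumptions

Write $\Delta=A_{22}-A_{21}A_{11}^{-1}A_{12}$ and $\tilde A(\xi)=A(\xi)-A$. Let $\nu(\xi)=A(\xi)Z^*-b(\xi)$ be the noise at the solution. Norms are Euclidean for vectors and spectral for matrices.

**Assumption 1.** For all $i,j,\xi$, we have $\|A_{ij}(\xi)\|\le1/4$ and $\|A_{ij}\|\le1/4$.

**Assumption 2.** There are $\gamma,\rho>0$ with $x^TA_{11}x\ge\gamma\|x\|^2$ and $y^T\Delta y\ge\rho\|y\|^2$ for all $x,y$.

**Assumption 3.** The sequence $\{\xi_k\}$ is a homogeneous Markov chain with any initial law. There are $\tau\ge1$ and $\sigma\ge0$ such that, for all $n\ge0$ and all $\xi$,
$$\big\|\mathbb E[\tilde A(\xi_n)\mid\xi_0=\xi]\big\|\le2e^{-n/\tau},\qquad\big\|\mathbb E[\nu(\xi_n)\mid\xi_0=\xi]\big\|\le\sigma e^{-n/\tau}.$$

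These assumptions cover the setting of [1], with $\tau=\max\{C,1\}$ for the mixing constant $C$ there. The upper bound needs only the following weaker form of Assumption 3. Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$.

**Assumption 3′.** There are $\theta,\sigma\ge0$ and $\mathcal F_k$-measurable $\hat A_k,\hat\nu_k$ such that, for all $k$,
$$\mathbb E[\tilde A(\xi_k)+\hat A_{k+1}\mid\mathcal F_k]=\hat A_k,\qquad\mathbb E[\nu(\xi_k)+\hat\nu_{k+1}\mid\mathcal F_k]=\hat\nu_k,$$
$$\|\hat A_k\|\le\theta,\qquad\mathbb E\|\nu(\xi_k)\|^2\le\sigma^2,\qquad\mathbb E\|\hat\nu_k\|^2\le\theta^2\sigma^2.$$

This is a version of the usual Poisson equation condition [5, 18]. It allows unbounded additive noise and does not require the Markov property. Unbiased independent samples have $\theta=0$.

Assumption 3 implies Assumption 3′ with $\theta=3\tau$. Indeed, take $\hat A_k=\sum_{n\ge0}\mathbb E[\tilde A(\xi_{k+n})\mid\mathcal F_k]$, define $\hat\nu_k$ likewise, and use $\|\tilde A(\xi)\|\le1$ and $\sum_{n\ge1}e^{-n/\tau}\le\tau$.

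### 2.3 Main observations

Let $z_k=(x_k,y_k)=Z_k-Z^*$. We measure the error by
$$\mathcal E_k=\mathbb E\|y_k\|^2+\gamma^2\,\mathbb E\|x_k\|^2.$$
The weight reflects the fact that a unit change of $Y$ can move the fast equilibrium by order $1/\gamma$.

Put $G=A_{21}A_{11}^{-1}$. Assumptions 1 and 2 give
$$\gamma\le\tfrac14,\quad\|A(\xi)\|\le\tfrac12,\quad\|G\|\le\tfrac1{4\gamma},\quad\|[-G,\ I]\|\le\tfrac1{2\gamma},\quad\rho\le\|\Delta\|\le\tfrac1{8\gamma}.\tag{2}$$

The analyses in [1, 2, 5] transform the fast variable. We transform the slow one and set $v_k=y_k-\kappa_kGx_k$. Write $g_k=A(\xi_k)z_k+\nu(\xi_k)$. Then (1) gives
$$v_{k+1}=v_k-\beta_k[-G,\ I]g_k+(\kappa_k-\kappa_{k+1})Gx_{k+1},\qquad[-G,\ I]Az_k=\Delta(v_k+\kappa_kGx_k).\tag{3}$$
The fast error now enters the slow drift only through the small factor $\kappa_k$, so no recursion for a cross-covariance is needed. This substitution is classical in singular perturbation theory [19]. The same cancellation is used for averaged iterates in [8].

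Two effects lie behind the lower bounds.

1. The slow dynamics can rotate at speed of order $1/\gamma$. The lag of the fast variable then prevents contraction unless $\kappa_k\lesssim\gamma^3\rho$.
2. Correlation between successive samples can lower the slow margin by order $\alpha_k\tau/\gamma^2$. This forces $\alpha_k\lesssim\gamma^2\rho/\tau$.

Together they suggest a contraction per step of at most order $\rho\kappa_k\alpha_k\lesssim\gamma^5\rho^3/\tau$. Lemmas 3 and 4 make this rigorous for time-varying steps.

## 3 Finite-time error bounds

Fix $c=1/500$. The error measure used in [1] is
$$V_k=\mathbb E\|y_k\|^2+\frac{\kappa_k}{2\gamma\rho}\,\mathbb E\|x_k+A_{11}^{-1}A_{12}y_k\|^2.$$

**Theorem 1.** Let Assumptions 1, 2 and 3′ hold. Consider a positive monotone schedule with
$$\kappa_0\le c\gamma^3\rho,\qquad\alpha_0\Big(\frac1\gamma+\frac\theta{\gamma^2\rho}\Big)\le c,\qquad\beta_{k+1}\ge\Big(1-\frac{\rho\beta_k}2\Big)\beta_k.\tag{4}$$
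Define
$$\Phi_k=2\mathcal E_0\prod_{j<k}(1-\rho\beta_j)+\frac{(1+\theta)\sigma^2\beta_k}{c\gamma^2\rho}+\Big(\frac{\theta\sigma\alpha_k}{c\gamma\rho}\Big)^2,\qquad\Psi_k=\frac{\Phi_k}{\gamma^2}+\frac{(1+\theta)\sigma^2\alpha_k}{c\gamma}.$$
Then for every $k\ge0$,
$$\mathbb E\|y_k\|^2\le9\Phi_k,\qquad\mathbb E\|x_k\|^2\le4\Psi_k,\qquad V_k\le18\Phi_k.$$

**Remark 1.** Take the exponents of [1], namely $\beta_k=2/(\rho(k+K))$ and $\alpha_k=\alpha_0(1+k/K)^{-2/3}$, with $\alpha_0$ and $K$ chosen to satisfy (4). Then $V_k=O(1/k)$, in place of $O(k^{-2/3})$.

The theorem also applies when the eigenvalues of $A_{11}$ and $\Delta$ only have positive real parts. One changes coordinates in each block using the corresponding Lyapunov equation and rescales. The parameters then refer to the new coordinates.

### 3.1 Step size selection

For an integer $n\ge0$, choose
$$\kappa_k=c\gamma^3\rho,\qquad\beta_k=\frac2{\rho t_k},\qquad t_k=K+\max\{k-n,0\},\qquad K=\frac2{c^2}\Big(\frac1{\gamma^4\rho^2}+\frac\theta{\gamma^5\rho^3}\Big).\tag{5}$$
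A constant phase followed by a decaying phase is a standard device in stochastic optimization [20]. From now on let $\mathcal E_0\le R^2$, $0<\varepsilon\le R^2/64$ and $\Lambda=\log(R^2/\varepsilon)$.

**Corollary 1.** Under Assumptions 1, 2 and 3′, the schedule (5) gives, for $k\ge n$,
$$\mathcal E_k\lesssim R^2e^{-2n/K}\frac{K^2}{t_k^2}+\frac{(1+\theta)\sigma^2}{\gamma^2\rho^2t_k}+\frac{\theta^2\sigma^2}{\gamma^8\rho^6t_k^2}.\tag{6}$$
In particular, with $n=\lfloor N/2\rfloor$, it gives $\mathcal E_N\le\varepsilon$ for some
$$N\lesssim\Big(\frac1{\gamma^4\rho^2}+\frac\theta{\gamma^5\rho^3}\Big)\Lambda+\frac{\theta\sigma}{\gamma^4\rho^3\sqrt\varepsilon}+\frac{(1+\theta)\sigma^2}{\gamma^2\rho^2\varepsilon}.\tag{7}$$

*Proof.* The first two conditions in (4) hold with equality. The third holds because $t/(t+1)\ge1-1/t$. Since $\alpha_k=\beta_k/(c\gamma^3\rho)$, we have $\gamma^2\Psi_k\le(1+1/c)\Phi_k$, and hence $\mathcal E_k\lesssim\Phi_k$.

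To bound the product in $\Phi_k$, use $1-2/K\le e^{-2/K}$ for $j<n$ and $1-2/t_j\le t_j^2/(t_j+1)^2$ for $j\ge n$. This gives (6). Finally, $t_N\ge N/2$ gives (7). ∎

We now show that this choice is optimal. Let $\mathcal P$ be the class of all problems, in any dimension, that satisfy Assumptions 1–3 and $\mathcal E_0\le R^2$ for given $(\gamma,\rho,\tau,\sigma,R)$. Let $\mathcal P_{\rm iid}$ be the subclass with i.i.d. samples.

A schedule *succeeds at time $N$* on a class if $\mathcal E_N\le\varepsilon$ for every problem in the class. The schedule may depend on all the parameters, including $\varepsilon$ and $N$. Let $N_{\rm mon}$ be the least time at which some monotone schedule succeeds on $\mathcal P$. Let $N_{\rm iid}$ be the least time at which some schedule succeeds on $\mathcal P_{\rm iid}$.

**Theorem 2.** Let $\gamma\le1/64$, $\rho\le1/4$, $\tau\ge1$, $\sigma\ge0$ and $0<\varepsilon\le R^2/64$. Then
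$$N_{\rm mon}\asymp\frac{\tau\Lambda}{\gamma^5\rho^3}+\frac{\tau\sigma}{\gamma^4\rho^3\sqrt\varepsilon}+\frac{\tau\sigma^2}{\gamma^2\rho^2\varepsilon},\qquad N_{\rm iid}\asymp\frac\Lambda{\gamma^4\rho^2}+\frac{\sigma^2}{\gamma^2\rho^2\varepsilon}.\tag{8}$$
The schedule (5) attains both orders. The lower bound on $N_{\rm mon}$ holds even if only $\mathbb E\|y_N\|^2\le\varepsilon$ is required.

**Remark 2.** Already for $\tau=1$ and $\sigma=0$, the ratio $N_{\rm mon}/N_{\rm iid}$ has order $1/(\gamma\rho)$. Thus Markovian and independent noise give the same rate in $k$, as shown in [5], but different powers of the condition numbers.

Each term of $N_{\rm mon}$ can dominate. The middle term does so when $\Lambda/\gamma\ll\sigma/\sqrt\varepsilon\ll1/(\gamma^2\rho)$.

### 3.2 Proof of Theorem 1

Write $|u|_2=(\mathbb E\|u\|^2)^{1/2}$, and set
$$\bar\theta=1+\theta,\qquad P_k=\sqrt{\Phi_k},\qquad S_k=P_k/\gamma+\sigma,\qquad h_k=\hat A_kz_k+\hat\nu_k.$$
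A scalar sequence written without an index is evaluated at time $k$. We use two lemmas, proved in Section 5.

**Lemma 1.** Under the hypotheses of Theorem 1, the following hold.

(a) $\bar\theta\alpha\le c\gamma$, $\ \kappa\le1$, $\ \rho\kappa\le c\gamma$, and $\Psi\le S^2$.

(b) $\kappa\Psi\le2\gamma\rho\Phi$ and $\kappa\sqrt\Psi\le\gamma^2\rho P/15$.

(c) $\bar\theta\alpha S^2\le2c\gamma\Psi$, $\ \bar\theta\beta S^2\le4c\gamma^2\rho\Phi$, and $\theta\alpha S\le2c\gamma\rho P$.

(d) In one step, each of $\alpha,\beta,\kappa$ decreases by at most the fraction $\rho\beta/2\le\alpha/4$. Also $\Phi_{k+1}\ge(1-\rho\beta)\Phi$ and $\Psi_{k+1}\ge(1-\rho\beta)\Psi$.

The second lemma is the perturbed Lyapunov function method [18, 21] in the form we need.

**Lemma 2.** Let $u_k$ be $\mathcal F_k$-measurable and square integrable, with
$$\delta_k:=u_{k+1}-u_k=-\eta_kMg_k+\zeta_k.$$
Here $M$ is a fixed matrix, and $\eta_k\ge0$ is deterministic and nonincreasing. Put $L_k=|u_k|_2^2-2\eta_k\mathbb E\langle u_k,Mh_k\rangle$. Then
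$$\begin{aligned}L_{k+1}-L_k\le{}&-2\eta_k\mathbb E\langle u_k,MAz_k\rangle+2|u_k|_2|\zeta_k|_2+|\delta_k|_2^2\\&+2\|M\|\Big(\eta_k\theta|u_k|_2|z_{k+1}-z_k|_2+(\eta_k-\eta_{k+1})|u_k|_2|h_{k+1}|_2+\eta_k|\delta_k|_2|h_{k+1}|_2\Big).\end{aligned}$$

*Proof of Theorem 1.* Let $L^x_k$ be the quantity in Lemma 2 for $(u,\eta,M)=(x,\alpha,[I,\ 0])$. Let $L^v_k$ be the one for $(v,\beta,[-G,\ I])$. We prove by induction that
$$|x_k|_2\le2\sqrt{\Psi_k},\qquad|v_k|_2\le2P_k,\qquad L^x_k\le\Psi_k,\qquad L^v_k\le\Phi_k.\tag{9}$$

*Step 1: consequences of the first two bounds in (9).* By Lemma 1(b),
$$|y_k|_2\le2P+\frac{\kappa\sqrt\Psi}{2\gamma}\le3P.$$
Hence $|z_k|_2+\sigma\le2S+3P+\sigma\le3S$. By Lemma 1(a,c), $3\alpha S\le\sqrt\Psi\le S$. Therefore
$$|g_k|_2\le3S,\quad|z_{k+1}-z_k|_2\le3\alpha S,\quad|x_{k+1}|_2\le3\sqrt\Psi,\quad|h_k|_2\le3\theta S,\quad|h_{k+1}|_2\le4\theta S.\tag{10}$$
Using Lemma 1(a,c) again,
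$$\big|L^x_k-|x_k|_2^2\big|\le12\theta\alpha S^2\le6c\Psi,\qquad\big|L^v_k-|v_k|_2^2\big|\le\frac{6\theta\beta PS}\gamma\le12c\kappa\rho\Phi\le c\Phi.\tag{11}$$

At $k=0$ we have $|x_0|_2^2\le\Psi_0/2$ and $|v_0|_2^2\le(1+c)^2\mathcal E_0\le3\Phi_0/4$. So (11) applies, and (9) holds at $k=0$. Now assume (9) at time $k$.

*Step 2: the fast variable.* Since $|y_k|_2^2\le9\Phi\le9\gamma^2\Psi$, the drift term in Lemma 2 is at most
$$-2\gamma\alpha|x_k|_2^2+\frac\alpha2|x_k|_2|y_k|_2\le-\gamma\alpha|x_k|_2^2+\frac9{16}\gamma\alpha\Psi.$$
Here $\zeta_k=0$, $|\delta_k|_2\le3\alpha S$ and $\alpha_k-\alpha_{k+1}\le\alpha^2/4$. By (10), the other terms total at most
$$(9+40\theta)\alpha^2S^2\le80c\gamma\alpha\Psi.$$
With (11), and since $\rho\beta\le\gamma\alpha/4$,
$$L^x_{k+1}\le(1-\gamma\alpha)L^x_k+\Big(\frac9{16}+86c\Big)\gamma\alpha\Psi\le\Big(1-\frac{\gamma\alpha}4\Big)\Psi\le\Psi_{k+1}.$$

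*Step 3: the slow variable.* By (3), $\zeta_k=(\kappa_k-\kappa_{k+1})Gx_{k+1}$. Lemma 1(b,d) and (10) give
$$|\zeta_k|_2\le\frac{3\rho\beta\kappa\sqrt\Psi}{8\gamma}\le\frac{\rho\beta P}{100},\qquad|\delta_k|_2\le\frac{3\beta S}{2\gamma}+|\zeta_k|_2\le\frac{2\beta S}\gamma.$$
By (2) and (3), the drift term is at most
$$-2\rho\beta|v_k|_2^2+\frac{\beta P\kappa\sqrt\Psi}{4\gamma^2}\le-2\rho\beta|v_k|_2^2+\frac{\rho\beta\Phi}{60}.$$
Next, $2|v_k|_2|\zeta_k|_2\le\rho\beta\Phi/25$. Since $\beta_k-\beta_{k+1}\le\alpha\beta/4$, the remaining terms total at most
$$\frac{(4+8\theta)\beta^2S^2}{\gamma^2}+\frac{8\beta P\,\theta\alpha S}\gamma\le48c\rho\beta\Phi,$$
by Lemma 1(c). With (11),
$$L^v_{k+1}\le(1-2\rho\beta)L^v_k+\Big(\frac1{60}+\frac1{25}+50c\Big)\rho\beta\Phi\le(1-\rho\beta)\Phi\le\Phi_{k+1}.$$

*Step 4: closing the induction.* By (10) and Lemma 1,
$$|x_{k+1}|_2^2\le\Psi_{k+1}+24\theta\alpha S^2\le4\Psi_{k+1},$$
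$$|v_{k+1}|_2^2\le\Phi_{k+1}+\frac{4\theta\beta S}\gamma|v_{k+1}|_2\le P_{k+1}^2+P_{k+1}|v_{k+1}|_2.$$
The second line implies $|v_{k+1}|_2\le2P_{k+1}$. This proves (9) for all $k$, and Step 1 gives the bound on $y_k$.

Finally, $|x_k+A_{11}^{-1}A_{12}y_k|_2\le2\sqrt\Psi+3P/(4\gamma)\le3\sqrt\Psi$. Lemma 1(b) then gives $V_k\le9\Phi+9\kappa\Psi/(2\gamma\rho)\le18\Phi$. ∎

### 3.3 Proof of Theorem 2

In the next four lemmas, the parameters are as in Theorem 2 and a given schedule succeeds at time $N$ on $\mathcal P$. Put $\mu=2^{12}\gamma^3\rho^2$, so that $\mu\le\gamma$. The proofs are in Section 5.

The first lemma says that the fast steps must have a large sum, and that iterations with a large step size ratio do not count towards it.

**Lemma 3.** Let $T$ be the sum of $\alpha_k$ over those $k<N$ with $\rho\beta_k<\mu\alpha_k$. Then $T\ge\Lambda/(4\mu)$.

**Lemma 4.** If the schedule is monotone, then
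$$N\gtrsim\frac{\tau\Lambda}{\gamma^5\rho^3}\qquad\text{and}\qquad N\gtrsim\frac{\tau\sigma}{\gamma^4\rho^3\sqrt\varepsilon}.$$

**Lemma 5.** If $\sigma\ge160\gamma\rho\sqrt\varepsilon$, then $N\gtrsim\tau\sigma^2/(\gamma^2\rho^2\varepsilon)$. The same bound holds for any estimator of $Y^*$ that uses $N$ samples and has mean square error at most $\varepsilon$ on $\mathcal P$.

**Lemma 6.** We have $\sum_{k<N}\alpha_k\le384\gamma(1+N/\tau)$, and consequently $N\gtrsim\tau\Lambda/(\gamma^4\rho^2)$.

The proofs of Lemmas 3–5 use only $\mathbb E\|y_N\|^2\le\varepsilon$. Lemmas 3, 5 and 6 also hold for $\mathcal P_{\rm iid}$, with $\tau$ replaced by $1$.

*Proof of Theorem 2.* The upper bounds are (7) with $\theta=3\tau$ and with $\theta=0$.

Lemmas 4 and 5 bound $N_{\rm mon}$ below by each of its three terms in (8). Lemmas 5 and 6 do the same for the two terms of $N_{\rm iid}$. If the hypothesis of Lemma 5 fails, then $\sigma^2/(\gamma^2\rho^2\varepsilon)\le160^2$, and in both cases the last term is absorbed by the first. ∎

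## 4 Restarting Two-Time-Scale SA

The restarting scheme of [1] has complexity $O(\Lambda+\varepsilon^{-3/2})$, with problem-dependent constants. Corollary 1 already gives $O(\Lambda+\varepsilon^{-1})$ without restarts.

Giving up monotonicity has a different benefit, which is a better dependence on the conditioning. We stop the iteration after each update and restart it once the chain has mixed. The pause is the data dropping of [14], and the optional averaging is the mini-batching used for TDC in [12]. The pause needed here does not depend on $\varepsilon$.

**Algorithm 1 (restarting after pauses).**

1. Set $m=\lceil\tau\log(4/(\gamma\rho))\rceil$ and choose $B\in\{1,m\}$. Take the schedule (5) with $\theta=\gamma\rho$, indexed by epochs, with $n$ equal to half the number of epochs, rounded down.
2. In epoch $j=0,1,\dots$, read the next $2m$ samples.
   - Discard the first $m$ of them, and average $A(\xi)$ and $b(\xi)$ over the next $B$.
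   - Perform one update (1) with these averages and the steps $\alpha_j,\beta_j$.

For $B=1$ this is exactly (1), run with a schedule that vanishes at all but one index of each epoch. Let $N_{\rm all}$ be the least time at which some schedule, monotone or not, succeeds on $\mathcal P$.

**Theorem 3.** Let the parameters be as in Theorem 2, and put
$$N_0=\frac{\tau\Lambda}{\gamma^4\rho^2}+\frac{\tau\sigma^2}{\gamma^2\rho^2\varepsilon}.$$
Then
$$N_0\lesssim N_{\rm all}\lesssim N_0\log\frac1{\gamma\rho},$$
and Algorithm 1 with $B=1$ attains the upper bound. With $B=m$, it reaches error $\varepsilon$ on $\mathcal P$ using at most a universal constant times
$$\frac{\tau\Lambda}{\gamma^4\rho^2}\log\frac1{\gamma\rho}+\frac{\tau\sigma^2}{\gamma^2\rho^2\varepsilon}\tag{12}$$
samples.

*Proof.* The lower bound follows from Lemmas 5 and 6, as in the proof of Theorem 2.

For the upper bounds, regard each epoch as one sample. Let $\bar A_j$ and $\bar\nu_j$ be the averages of $A(\xi)$ and $\nu(\xi)$ used in epoch $j$, and let $\mathcal G_j=\mathcal F_{2jm}$. Averaging preserves Assumption 1. Put
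$$t=e^{-m/\tau}\le\gamma\rho/4,\qquad w=\min\{1,3\tau/B\}.$$

Assumption 3 gives $|\mathbb E\langle\nu(\xi_i),\nu(\xi_{i+l})\rangle|\le\sigma^2e^{-l/\tau}$ for $l\ge0$. Summing over pairs gives $\mathbb E\|\bar\nu_j\|^2\le w\sigma^2$.

Conditioning first on the history up to and including $\xi_{2jm}$, we also obtain, for $l\ge0$,
$$\big\|\mathbb E[\bar A_{j+l}-A\mid\mathcal G_j]\big\|\le2t^{2l+1},\qquad\big\|\mathbb E[\bar\nu_{j+l}\mid\mathcal G_j]\big\|\le\frac{\sigma t^{2l+1}}B\sum_{i<B}e^{-i/\tau}\le\sigma\sqrt w\,t^{2l+1}.$$
Sum these conditional expectations over $l$, as in Section 2.2. Since $\sum_l2t^{2l+1}\le4t\le\gamma\rho$, the epochs satisfy Assumption 3′ with $\theta=\gamma\rho$ and noise level $\sigma\sqrt w$.

The middle term of (7) is now $\sigma\sqrt w/(\gamma^3\rho^2\sqrt\varepsilon)$. It is the geometric mean of $1/(\gamma^4\rho^2)$ and $w\sigma^2/(\gamma^2\rho^2\varepsilon)$, so it can be dropped. The number of epochs needed is therefore at most a constant times
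$$\frac\Lambda{\gamma^4\rho^2}+\frac{w\sigma^2}{\gamma^2\rho^2\varepsilon}.$$
Multiply by $2m$. For $B=1$ use $w\le1$, and for $B=m$ use $mw\le3\tau$. ∎

**Remark 3.** When the first term dominates, pausing beats every monotone schedule in the worst case by a factor of order $1/(\gamma\rho\log\frac1{\gamma\rho})$. By Lemma 5, no estimator improves the second term of (12).

## 5 Proofs of Technical Lemmas 1–6

### 5.1 Preliminaries

We identify $\mathbb C$ with $\mathbb R^2$. Multiplication by $a\in\mathbb C$ has norm $|a|$, and its symmetric part is $(\operatorname{Re}a)I$.

The noisy examples use the following chain $s_k\in\{-1,1\}$. Let $\lambda=e^{-1/\tau}$, so that $\lambda\ge1/3$ and $1-\lambda\le1/\tau$. At each step the chain keeps its value with probability $\lambda$. Otherwise it makes a fresh draw from a law $\pi$ with mean $\bar s$. Thus
$$\mathbb E[s_n-\bar s\mid s_0]=\lambda^n(s_0-\bar s).\tag{13}$$

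If $s_0\sim\pi$, the refresh times split $s_0,\dots,s_{N-1}$ into $D$ segments with independent values of law $\pi$. Moreover,
$$\mathbb ED\le\bar D:=1+N/\tau.$$
For $\mathcal P_{\rm iid}$, take $\lambda=0$ and $\bar D=1+N$ in the proofs of Lemmas 5 and 6. The example in Lemma 3 has no noise.

### 5.2 Proof of Lemma 1

(a) The first three inequalities follow from (4) and $\gamma\rho\le1/8$. The first of them gives $\Psi\le\Phi/\gamma^2+\sigma^2\le S^2$.

(b) The definition of $\Phi$ gives $\bar\theta\sigma^2\beta\le c\gamma^2\rho\Phi$. Hence $\kappa\Psi\le c\gamma\rho\Phi+\gamma\rho\Phi\le2\gamma\rho\Phi$. Multiplying by $\kappa$ gives $\kappa^2\Psi\le2c\gamma^4\rho^2\Phi$, and $2c\le15^{-2}$.

(c) The first inequality follows from $S^2\le2\Phi/\gamma^2+2\sigma^2$ and $\bar\theta\alpha\le c\gamma$. Multiplying it by $\kappa$ and using (b) gives the second. For the third, add $\theta\alpha P/\gamma\le c\gamma\rho P$, which follows from (4), to $\theta\alpha\sigma\le c\gamma\rho P$, which follows from the definition of $\Phi$.

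(d) The ratios $\alpha_{k+1}/\alpha_k$ and $\kappa_{k+1}/\kappa_k$ are at most one, and their product is at least $1-\rho\beta/2$. So each is at least $1-\rho\beta/2$. The bound $\rho\beta/2\le\alpha/4$ follows from (a). The claims for $\Phi$ and $\Psi$ follow term by term, using $(1-\rho\beta/2)^2\ge1-\rho\beta$. ∎

### 5.3 Proof of Lemma 2

Assumption 3′ gives
$$\mathbb E[g_k\mid\mathcal F_k]=Az_k+h_k-\mathbb E\big[h_{k+1}-\hat A_{k+1}(z_{k+1}-z_k)\mid\mathcal F_k\big].$$
Substitute this into the expansion of $|u_k+\delta_k|_2^2$, and subtract $2\eta_{k+1}\mathbb E\langle u_k+\delta_k,Mh_{k+1}\rangle$. The result is
$$\begin{aligned}L_{k+1}-L_k={}&-2\eta_k\mathbb E\langle u_k,MAz_k\rangle+2\mathbb E\langle u_k,\zeta_k\rangle+|\delta_k|_2^2-2\eta_k\mathbb E\langle u_k,M\hat A_{k+1}(z_{k+1}-z_k)\rangle\\&+2(\eta_k-\eta_{k+1})\mathbb E\langle u_k,Mh_{k+1}\rangle-2\eta_{k+1}\mathbb E\langle\delta_k,Mh_{k+1}\rangle.\end{aligned}$$
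The Cauchy–Schwarz inequality finishes the proof. ∎

### 5.4 Proof of Lemma 3

Put $\omega=1/(32\gamma)$ and $\chi=64\gamma\rho\le1/4$. Then $\chi\omega=2\rho$ and $\mu=\gamma\chi^2$. Consider the noiseless problem on $\mathbb C\times\mathbb C$ with $b=0$ and
$$A_{11}=\gamma,\qquad A_{12}=-\tfrac14,\qquad A_{21}=4\gamma(\rho+i\omega),\qquad A_{22}=0.$$
Here $\Delta=\rho+i\omega$ and $|A_{21}|\le4\gamma\rho+1/8\le1/4$. Let $p_k=4\gamma x_k$, and start from $p_0=y_0=R/2$. This problem belongs to $\mathcal P_{\rm iid}$.

Drop the index $k$, write $+$ for $k+1$, and put $a=\gamma\alpha_k\le1/2$. The iteration is
$$p_+=(1-a)p+ay,\qquad y_+=y-\beta\Delta p.$$
Define the quadratic forms
$$J=\operatorname{Im}(p\bar y),\qquad Q=\frac{\operatorname{Im}(\Delta p\bar y)}\omega=\operatorname{Re}(p\bar y)+\frac\chi2J,\qquad W=2Q+\chi J-|p|^2.$$
Expanding the product gives
$$p_+\bar y_+=(1-a)p\bar y+a|y|^2-\beta(1-a)\bar\Delta|p|^2-a\beta\,\overline{\Delta p\bar y}.$$
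It follows that
$$J_+=(1-a)J+\beta\omega\big((1-a)|p|^2+aQ\big),\qquad Q_+=(1-a)Q+a|y|^2+\frac{a\beta|\Delta|^2}\omega J.$$
Since $J_0=0$ and $Q_0>0$, both forms stay nonnegative for every schedule.

By convexity, $|p_+|^2\le(1-a)|p|^2+a|y|^2$. Together with $\chi\omega(1-a)\ge\rho$, this yields
$$W_+\ge W+a(|y|^2-W)+\rho\beta|p|^2.\tag{14}$$
Also $|J|\le|y-p|\min\{|p|,|y|\}$, so
$$|y|^2-W=|y-p|^2-2\chi J\ge-\chi^2\min\{|p|^2,|y|^2\}.\tag{15}$$

We draw two conclusions from (14) and (15).

- If $\rho\beta_k\ge\mu\alpha_k=a\chi^2$, then $W_+\ge W$.
- In every case $W\le(1+\chi^2)|y|^2$. So if $W\ge0$, then $|y|^2\ge(1-\chi^2)W$ and $W_+\ge(1-\mu\alpha_k)W\ge e^{-2\mu\alpha_k}W$.

Since $W_0=R^2/4$, we obtain
$$\varepsilon\ge|y_N|^2\ge\frac{W_N}2\ge\frac{R^2}8e^{-2\mu T}.$$
Hence $2\mu T\ge\Lambda-\log8\ge\Lambda/2$. ∎

### 5.5 Proof of Lemma 4

*The example.* Take $X\in\mathbb R^3$, $Y\in\mathbb R$, and the chain of Section 5.1 with $\pi$ uniform and $s_0=1$. Let $H=e_2e_1^T+e_3e_2^T$, where $e_1,e_2,e_3$ is the standard basis. Set
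$$A_{11}(s)=\gamma I-\frac s8H,\quad A_{12}=-\frac{e_1}4,\quad A_{21}=-\frac{e_3^T}4,\quad A_{22}=\rho,\quad b_1(s)=\sigma se_2,\quad b_2=0.$$
The mean system has $A_{11}=\gamma I$, $\Delta=\rho$ and $Z^*=0$. Assumptions 1 and 2 are immediate, and Assumption 3 follows from (13).

Let $U_k=(d_k,p_k,q_k,r_k)$, where
$$d_k=\mathbb Ey_k,\qquad p_k=4\gamma\,\mathbb Ex_k^{(1)},\qquad q_k=\frac{\mathbb E[s_kx_k^{(2)}]}{32\gamma\rho},\qquad r_k=\frac{\mathbb Ex_k^{(3)}}{4\rho}.$$
Since $x_{k+1}$ is a function of $s_0,\dots,s_k$, we have $\mathbb E[s_{k+1}x_{k+1}]=\lambda\mathbb E[s_kx_{k+1}]$. Using $s_k^2=1$ and writing $a=\gamma\alpha_k$, we obtain the exact recursion
$$d_+=(1-\rho\beta)d+\rho\beta r,\qquad p_+=(1-a)p+ad,\qquad r_+=(1-a)r+aq,$$
$$q_+=\lambda\Big[(1-a)q+\alpha\Big(\frac p{2^{10}\gamma^2\rho}+\frac\sigma{2^5\gamma\rho}\Big)\Big].$$
All its coefficients are nonnegative.

Put $U^*=(1,\frac12,4,2)$ and $\ell_0=2\sqrt\varepsilon$. Start from
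$$Y_0=\ell_0,\qquad X_0=\ell_0\Big(\frac1{8\gamma},\,128\gamma\rho,\,8\rho\Big).$$
Then $U_0=\ell_0U^*$ and $\mathcal E_0\le2\ell_0^2\le R^2$. So the problem is in $\mathcal P$, and $U_k\ge0$ for all $k$. Success at time $N$ implies $d_N\le\sqrt\varepsilon=\ell_0/2$.

*Large fast steps prevent contraction.* For $\ell\in(0,\infty]$ let
$$F(\ell)=\frac1{2^{13}\gamma^2\rho}+\frac\sigma{2^7\gamma\rho\,\ell}.$$
We claim that, for finite $\ell$ and with vector inequalities read coordinatewise,
$$U_k\ge\ell U^*\ \text{ and }\ \alpha_kF(\ell)\ge\frac6\tau\quad\Longrightarrow\quad U_{k+1}\ge\big(1+\min\{\gamma\alpha_k,\rho\beta_k\}\big)\ell U^*.\tag{16}$$
Substitution gives $d_+\ge(1+\rho\beta)\ell$, $p_+\ge(1+a)\ell/2$ and $r_+\ge2(1+a)\ell$.

For $q_+$, note that $\gamma^3\rho\le2^{-20}$ implies $F(\ell)\ge12\gamma$. Thus $\alpha F(\ell)/3\ge1/\tau+2a$, and
$$q_+\ge4\ell\lambda\big(1-a+\alpha F(\ell)\big)\ge4\ell\Big(1-\frac1\tau-a+\frac{\alpha F(\ell)}3\Big)\ge4\ell(1+a).$$
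This proves (16).

*Counting the small steps.* Let $\bar\alpha$ be either of the thresholds
$$\alpha'=\frac6{\tau F(\ell_0)},\qquad\alpha''=\frac6{\tau F(\infty)}\ge\alpha'.$$
By monotonicity, the indices $k<N$ with $\alpha_k\ge\bar\alpha$ form an initial segment $\{0,\dots,n-1\}$, possibly empty. Applying (16) repeatedly with $\ell=\ell_0$ gives $d_n\ge\ell_0$, so $n<N$. Define
$$T_1=\sum_{k<n}\alpha_k,\qquad T_2=\sum_{n\le k<N}\alpha_k\le N\bar\alpha,\qquad g=\rho\kappa_n.$$
Since $\kappa_k$ is nonincreasing, $\rho\beta_k\ge g\alpha_k$ for $k<n$ and $\rho\beta_k\le g\alpha_k$ for $k\ge n$.

If $g\ge\mu$, no index below $n$ contributes to the sum $T$ of Lemma 3. Hence $T_2\ge T\ge\Lambda/(4\mu)$, for either threshold.

If $g<\mu$, then $d_{k+1}\ge(1-g\alpha_k)d_k$ for $k\ge n$, and so
$$\ell_0/2\ge d_N\ge d_ne^{-2gT_2}.\tag{17}$$

- For $\bar\alpha=\alpha'$, use $d_n\ge\ell_0$ in (17). This gives $T_2\ge(\log2)/(2\mu)\ge1/(4\mu)$.
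- For $\bar\alpha=\alpha''$, the step size condition in (16) holds for every $\ell$ when $k<n$. Since $g<\mu\le\gamma$, we get $d_n\ge\ell_0\prod_{k<n}(1+g\alpha_k)\ge\ell_0e^{gT_1/2}$. Then (17) forces $T_1<4T_2$. Hence $T_2\ge(T_1+T_2)/5\ge T/5\ge\Lambda/(20\mu)$.

In all cases, $N\alpha'\ge1/(4\mu)$ and $N\alpha''\ge\Lambda/(20\mu)$. Therefore
$$N\ge\frac{\tau F(\ell_0)}{24\mu}\gtrsim\frac{\tau\sigma}{\gamma^4\rho^3\sqrt\varepsilon},\qquad N\ge\frac{\tau\Lambda F(\infty)}{120\mu}\gtrsim\frac{\tau\Lambda}{\gamma^5\rho^3}.\qquad∎$$

### 5.6 Proof of Lemma 5

We use Le Cam's two-point method. See [14] for a related argument with one time scale.

Let $t=16\gamma\rho\sqrt\varepsilon/\sigma\le1/10$. Consider the stationary chains of Section 5.1 with laws $\pi_\pm$ of means $\pm t$. For both, use the scalar data
$$A_{11}=\gamma,\quad A_{12}=0,\quad A_{21}=-\tfrac14,\quad A_{22}=\rho,\quad b_1(s)=\frac{\sigma s}2,\quad b_2=0,\quad Z_0=0.$$
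Then $Y^*=\pm\sigma t/(8\gamma\rho)=\pm2\sqrt\varepsilon$ and $X^*=4\rho Y^*$, so $\mathcal E_0\le8\varepsilon\le R^2$. The noise is $\nu(s)=(\sigma(\pm t-s)/2,\,0)$. By (13), both problems belong to $\mathcal P$.

Suppose an estimator has mean square error at most $\varepsilon$ on both. By Markov's inequality, it has the sign of $Y^*$ with probability at least $3/4$ in each case. The two laws of $(s_0,\dots,s_{N-1})$ are therefore at total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$.

The refresh times have the same law in both problems, and revealing them can only increase the relative entropy. So the relative entropy is at most
$$\bar D\,\mathrm{KL}(\pi_+\|\pi_-)=\bar D\,t\log\frac{1+t}{1-t}\le3\bar Dt^2.$$
Thus $1+N/\tau\ge1/(6t^2)\ge2$, which gives $N\ge\tau/(12t^2)$. ∎

### 5.7 Proof of Lemma 6

Take $X\in\mathbb C$, $Y\in\mathbb R$, and the stationary chain with $\pi$ uniform. Set
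$$A_{11}(s)=\gamma-\frac s{16}+\frac i8,\quad A_{12}=0,\quad A_{21}=0,\quad A_{22}=\rho,\quad b=0,\quad X_0=\frac R\gamma,\quad Y_0=0.$$
This problem is in $\mathcal P$.

Put $u=\alpha_k(s_k/16-\gamma)$, so that $|u|\le5\alpha_k/64$. Since $e^t\le1+t+\frac34t^2$ for $|t|\le1$,
$$|1-\alpha_kA_{11}(s_k)|^2=(1+u)^2+\frac{\alpha_k^2}{64}\ge1+2u+3u^2\ge e^{2u}.$$
Let $T'=\sum_{k<N}\alpha_k$, which is positive by Lemma 3. Multiplying these inequalities gives
$$1\ge\frac{\mathcal E_N}{R^2}\ge e^{-2\gamma T'}\,\mathbb E\exp\Big(\frac18\sum_{k<N}\alpha_ks_k\Big).\tag{18}$$

Let $f=\log\cosh$, and let $a_1,\dots,a_D$ be the sums of $\alpha_k$ over the segments. Conditionally on the refresh times, the last expectation equals $\exp\sum_jf(a_j/8)$. By convexity, this is at least $\exp\big(Df(T'/(8D))\big)$.

The map $D\mapsto Df(T'/(8D))$ is convex and nonincreasing. Put $w=T'/(8\bar D)$. Jensen's inequality and (18) give $\bar Df(w)\le2\gamma T'$, that is, $f(w)\le16\gamma w$.

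Now $f(w)\ge\frac13\min\{w,w^2\}$ and $48\gamma<1$. Hence $w\le48\gamma$, which is the first claim.

Combining it with Lemma 3 gives $1+N/\tau\ge\Lambda/(1536\gamma\mu)$. The right side is at least $2$, because $\gamma\mu\le2^{-16}$. So $N\ge\tau\Lambda/(3072\gamma\mu)\gtrsim\tau\Lambda/(\gamma^4\rho^2)$. ∎

## 6 Conclusion

We have determined the worst-case complexity of linear two-time-scale SA with monotone step sizes and Markovian noise, up to universal constants. Compared with independent sampling, correlation costs the mixing time and, in the transient term, a further factor $1/(\gamma\rho)$. Pausing the iteration reduces that further factor to at most a logarithm.

We do not know whether this logarithm is necessary. Our lower bounds for schedules also leave open what data-dependent, negative or very large step sizes can achieve.
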